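# Two Models Suffice: The Minimax Regret of Selective Ensemble under Partial Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective ensemble under partial preferences has been modeled as a multi-objective bandit in which the learner deploys one of $K$ models per round and pays for being dominated with respect to a preference cone. We show that combining the predictions of two models changes the order of the regret. The change is governed by a geometric quantity $\rho$, the *preference slack*, which is computed from the cone and the task by linear programming. We propose the *preference-directed pairing* (PrefPair) algorithm and prove that its regret is $O(K\log^2T/\rho)$ for a fixed set of possible predictions. The bound requires no gap, margin or curvature assumption, and it does not involve the number of objectives or preference directions. When the directions agree in hindsight on which prediction was better, we prove that the minimax regret is $\widetilde\Theta(\min\{\sqrt{KT},K/\rho\})$. Both ingredients are necessary: the regret is $\Omega(\sqrt{KT})$ if the preference is fully specified, and also if predictions are not combined.

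## 1 Introduction

A pool of trained models seldom contains one that is best in every respect, and users seldom know their exact trade-offs. A clinic may be sure that a missed diagnosis costs between five and six false alarms without being able to name the ratio. Selective ensemble (Zhou et al., 2002) serves such a user by choosing a few models from the pool and combining them.

Ma et al. (2026) formulated this task as a *preference-directed multi-objective bandit* (PDMOB). The preference is a cone with $M$ directions, and one model is evaluated per round. Their algorithm plays a model with preference gap $\Delta_a$ for $O(M\log T/\Delta_a^2)$ rounds in expectation. They asked for a geometric quantity to replace $M$, together with matching lower bounds.

The factor $M$ alone is easy to remove, by running a scalar bandit algorithm on one direction. This leaves the more basic question of whether a learner can *profit* from the preference being partial. We show that the answer depends on a step that the bandit model omits, namely combining the selected models.

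Suppose that two classifiers have nearly the same error rates but often disagree. Finding the better one is expensive. However, if they are nearly tied over a range of cost ratios, then their conjunction or their disjunction clearly beats both at some ratio in the range. Neither classifier can dominate that ensemble, so the tie need not be resolved. If instead they rarely disagree, comparing them on common examples is cheap.

In this paper, we develop this observation into a regret characterization for general pools, tasks and cones. Our contributions are as follows.

- We extend PDMOB to ensembles and introduce the preference slack $\rho$.
- We propose PrefPair, which evaluates two models per round. Up to logarithms, it plays a dominated model for $1/(\rho\Delta_a)$ rounds instead of $1/\Delta_a^2$. Its worst-case gap-weighted regret is therefore polylogarithmic in $T$.
- We prove lower bounds that match the dependence on $K$, $\rho$ and the gaps up to logarithms. They also show that selecting a single model costs $\Omega(\sqrt{KT})$, however large the slack.

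## 2 Problem Formulation

This section defines ensembles and their gaps, states the learning protocol, and describes the main obstacles.

### 2.1 Preference Directions and Ensembles

A *task* consists of a finite prediction set $\mathcal Z$, a finite outcome set $\mathcal Y$, and a known reward table $\mathbf r:\mathcal Z\times\mathcal Y\to[0,1]^d$. A matrix $\mathbf W\in\mathbb R^{M\times d}$ with nonzero rows $\mathbf w_k$ defines the cone $C=\{\mathbf x:\mathbf W\mathbf x\ge0\}$.

**Definition 1 (Scores).** With the normalization of Ma et al. (2026), the score vector $\mathbf s(z,y)\in[0,1]^M$ has coordinates
$$s_k(z,y)=\frac{\mathbf w_k^\top\mathbf r(z,y)-\sum_i\min(0,w_{k,i})}{\|\mathbf w_k\|_1}.$$
We write $D_{zz'}(y)=\mathbf s(z,y)-\mathbf s(z',y)$ and assume that these differences are not all zero.

An *instance* is an arbitrary unknown law of $(Z_1,\dots,Z_K,Y)\in\mathcal Z^K\times\mathcal Y$, with $K\ge2$. Here $Z_a$ is the prediction of base model $a$ on a random example, and $Y$ is the outcome.

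**Definition 2 (Ensembles).** An ensemble $g$ of size $q$ consists of at most $q$ base models and a rule that sees their predictions and returns one of them, denoted $Z_g$. The rule may be randomized and may ignore a member. The mean score of $g$ is $\mu(g)=\mathbb E\,\mathbf s(Z_g,Y)$.

This covers plurality and weighted voting. A base model is an ensemble of size one.

**Definition 3 (Preference Gap).** The gap of $g$ is
$$\Delta(g)=\max_{a\in[K]}\min_{k\in[M]}\bigl(\mu_k(a)-\mu_k(g)\bigr)_+ .$$
For a base model, $\Delta_a=\Delta(a)$ is the gap of Ma et al. (2026).

### 2.2 Preference-Directed Bandits with Ensembles

In round $t$ the learner chooses an ensemble $g_t$ of size $q$. An independent example is drawn and $g_t$ predicts. The learner then observes the outcome and the predictions of the members of $g_t$ only.

**Definition 4 (Cumulative Regrets).** The indicator and gap-weighted regrets are
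$$\mathcal R_T^{01}=\sum_{t=1}^T\mathbb I\{\Delta(g_t)>0\},\qquad \mathcal R_T^{\rm gap}=\sum_{t=1}^T\Delta(g_t).$$

For $q=1$ these are the PDMOB criteria, under the strict separability assumption of Ma et al. We do not need that assumption. Every summand is nonnegative, so a good round cannot compensate for a bad one.

### 2.3 Core Challenges

- **No curvature.** Rewards such as accuracy are linear in a randomized prediction. The convexity arguments behind fast aggregation therefore do not apply.
- **Moving competitors.** An ensemble may beat its members only at a different trade-off. At that trade-off it may lose to a third model, possibly one that was discarded earlier.
- **Limited evaluation.** Regret linear in $K$ leaves no room to examine all pairs, or to learn the best model at every trade-off.

## 3 Algorithm and Theory

We first introduce the geometric quantity that controls the problem, then the algorithm, and then the upper and lower bounds.

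### 3.1 A Geometric Measure of Partial Preference

**Definition 5 (Preference Slack).** The slack of the preference for the task is
$$\rho=\min_{z\ne z'}\ \operatorname{dist}_\infty\!\left(0,\ \operatorname{conv}\left\{\frac{D_{zz'}(y)}{\|D_{zz'}(y)\|_\infty}:D_{zz'}(y)\neq0\right\}\right)\in[0,1],$$
where pairs with $D_{zz'}\equiv0$ are omitted.

Thus $\rho=0$ exactly when two predictions can be tied in *all* directions at once, under some law on the outcomes where their scores differ. With $M=1$ this happens as soon as two outcomes rank a pair of predictions oppositely.

By $\ell_1$–$\ell_\infty$ duality, there are vectors $v_1,\dots,v_J\in\mathbb R^M$ with $\|v_j\|_1\le1$ and the following property. Every pair of distinct predictions can be given a *type* $j\in[J]$ and ordered into an *upper* prediction $z$ and a *lower* prediction $z'$ so that
$$\langle v_j,D_{zz'}(y)\rangle\ge\rho\,\|D_{zz'}(y)\|_\infty\qquad\text{for all }y.\tag{1}$$
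In words, moving the trade-off along $v_j$ favors $z$ over $z'$ whatever the outcome. One linear program per pair gives such a family, so $J\le\binom{|\mathcal Z|}{2}$. For binary predictions, $J=1$.

### 3.2 Preference-Directed Pairing

**Admissible weights.** Write $v_j=v_j^+-v_j^-$ for the positive and negative parts. For $\theta\in[0,1]^J$, let
$$w(\theta)=\frac{\mathbf 1}{2M}+\frac1{2J}\sum_{j=1}^J\bigl(\theta_jv_j^++(1-\theta_j)v_j^-\bigr).$$
These weights on the directions are strictly positive. They satisfy $\frac12\le\|w(\theta)\|_1\le1$ and $\partial w/\partial\theta_j=v_j/(2J)$.

**Candidate ensembles.** Fix models $h,a$, a type $j$, and a default $i\in\{h,a\}$. The ensemble $g_{j,i}^+$ returns the upper of $Z_h,Z_a$ if they form a pair of type $j$, and returns $Z_i$ otherwise. The ensemble $g_{j,i}^-$ does the same with the lower prediction. Let $\mathcal G(h,a)$ be the set of these $4J$ ensembles. For binary predictions they are AND and OR.

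**Paired comparisons.** Let $\Lambda=\log(22J^2T^3)$. To *compare $a$ with $h$ at precision $\varepsilon$*, evaluate both models and predict $Z_a$, round after round. Stop after the first number of rounds $n$ for which
$$4\sqrt{(Q_n+\Lambda)\Lambda}\le n\varepsilon,\tag{2}$$
where $Q_n$ is the sum of $\|\mathbf s(Z_a,Y)-\mathbf s(Z_h,Y)\|_\infty$ over these rounds. The same observations reveal the scores of all ensembles in $\mathcal G(h,a)$.

**Algorithm 1 (PrefPair).** Draw $\xi$ uniformly from $[0,1]^J$. Set the active set $A=[K]$, the anchor $h=1$, and $x_1=0\in\mathbb R^M$. Until round $T$, run phases $\ell=1,2,\dots$ with $\varepsilon_\ell=2^{-\ell}$:

1. For each $a\in A\setminus\{h\}$, compare $a$ with $h$ at precision $\varepsilon_\ell$. For each $g\in\{a\}\cup\mathcal G(h,a)$, set $x_g$ to $x_h$ plus the average of $\mathbf s(Z_g,Y)-\mathbf s(Z_h,Y)$ in this comparison. The ensembles in these sets $\mathcal G(h,a)$ are the *candidates* of the phase.
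2. Set $r_a=\varepsilon_\ell$ for all $a\in A$. Inactive models keep their last $x_a$ and $r_a$.
3. If some candidate $g$ and some $\theta\in[0,1]^J$ satisfy
$$\langle w(\theta),x_g-x_b\rangle>3r_b\qquad\text{for all }b\in[K],\tag{3}$$
commit to $g$ for all remaining rounds.
4. Let the new anchor $h$ maximize $\langle w(\xi),x_a\rangle$ over $A$. Remove every $a$ with $\langle w(\xi),x_h-x_a\rangle>14\varepsilon_\ell$. If only $h$ remains, commit to $h$.

Elimination uses one random weight, whereas the test (3) may use any $w(\theta)$. For each candidate, the test is a linear program with $K$ model constraints.

### 3.3 Theoretical Results

Below, $c$ denotes a positive universal constant that may change between occurrences, and $1/0=\infty$.

**Theorem 1.** *For every task, preference matrix and instance, Algorithm 1 satisfies*
$$\mathbb E[\mathcal R_T^{01}]\le1+\sum_{a:\Delta_a>0}n_a,\qquad \mathbb E[\mathcal R_T^{\rm gap}]\le1+\sum_{a:\Delta_a>0}\Delta_an_a,$$
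*where*
$$n_a=c\,\Lambda\min\left\{\frac1{\Delta_a^2},\ \frac{J^2\log(2/\Delta_a)}{\rho\,\Delta_a}\right\}.$$

**Proof sketch.** A comparison at precision $\varepsilon$ takes about $m/\varepsilon^2+1/\varepsilon$ rounds, where $m$ measures the disagreement of the two models. Suppose that model $a$ is nearly optimal on a segment of radius $\tau$ around $\xi$. The upper envelope of all models is then nearly affine on this segment. By (1), a pair of active models with $m\gg\varepsilon/(\rho\tau)$ yields a candidate that rises above the envelope, and the algorithm commits. So $m\lesssim\varepsilon/(\rho\tau)$ while it continues.

The weights at which $a$ is nearly optimal form a convex set, and the random point $\xi$ is rarely close to its boundary. The expected cost of a comparison is therefore about $1/(\rho\varepsilon)$. The full proof is in Appendix A.

**Corollary 1.** *Algorithm 1 satisfies*
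$$\mathbb E[\mathcal R_T^{\rm gap}]\le c\min\left\{\sqrt{KT\Lambda},\ \frac{J^2K\Lambda^2}{\rho}\right\}.$$

The lower bounds concern preferences whose directions differ about the cost of errors, but agree on which prediction was better once the outcome is known.

**Assumption 1 (Agreement in Hindsight).** There is $\kappa>0$ such that each nonzero $D_{zz'}(y)$ has all coordinates at least $\kappa$, or all coordinates at most $-\kappa$.

**Theorem 2.** *Let Assumption 1 hold and let $T\ge K\ge4q$. Consider any learner that uses ensembles of size $q$.*

*(a) If $\rho\le\kappa/4$ and $0<\delta\le\kappa/8$, there is an instance in which $K-1$ models have gaps in $[2\delta,2\delta/\kappa]$ and*
$$\mathbb E\sum_{t=1}^T\mathbb I\{\Delta(g_t)\ge\delta\}\ge c\min\left\{T,\ \frac{\kappa^2K}{q\,\delta(\rho+\delta)}\right\}.$$

*(b) For every value of $\rho$, there is an instance with*
$$\mathbb E[\mathcal R_T^{\rm gap}]\ge c\min\left\{\kappa\sqrt{KT/q},\ \frac{\kappa^2K}{q\rho}\right\}.$$

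*(c) Suppose that in each round the learner predicts with a member chosen before the example is drawn. Then for every value of $\rho$, there is an instance with $\mathbb E[\mathcal R_T^{\rm gap}]\ge c\kappa\sqrt{KT/q}$.*

The proof is in Appendix B. Combining part (b) with Corollary 1 gives the characterization.

**Corollary 2.** *Under Assumption 1, for $T\ge K\ge8$, the minimax gap-weighted regret of two-model ensembles is*
$$\widetilde\Theta\bigl(\min\{\sqrt{KT},\ K/\rho\}\bigr).$$
*The notation hides a factor of at most $\log^2T$ and constants that depend only on $|\mathcal Z|$ and $\kappa$.*

**Remark 1.** Neither $M$ nor $d$ appears in these bounds. For highly correlated directions, the relevant quantity is how far they are from sharing a tie. The regret leaves the square-root regime at $T\approx K/\rho^2$. Part (a) shows that the indicator bound is also tight up to logarithms, for given gaps of a common order.

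**Remark 2.** By part (c), a second evaluation is not enough: the predictions must be combined. By part (b), larger ensembles can improve on pairs by at most a factor of order $q$, up to the factors hidden in Corollary 2. This is also the order of their extra evaluation cost.

**Remark 3.** The benchmark is the given pool. To compete with a family of $N$ ensembles of size $q$, treat that family as the pool. PrefPair then has regret $O(J^2N\Lambda^2/\rho)$ using ensembles of size $2q$.

## 4 Applications

We evaluate the slack for three kinds of tasks. When $d=2$, we write the rows of $\mathbf W$ as $(\lambda_k,1-\lambda_k)$ with $\lambda_k\in[0,1]$, and put $\omega=\max_k\lambda_k-\min_k\lambda_k$.

### 4.1 Classification with Uncertain Error Costs

Let $\mathbf r(z,y)=\mathbb I\{z=y\}\mathbf e_y$, so that there is one accuracy objective per class.

**Two classes.** Here $D_{10}(y)=(y-\lambda_k)_k$. Let $v$ have entry $\frac12$ at the smallest $\lambda_k$ and $-\frac12$ at the largest. Then $\langle v,D_{10}(y)\rangle=\omega/2$, so $\rho\ge\omega/2$.

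If all $\lambda_k$ lie in $[\kappa,1-\kappa]$, Assumption 1 holds. Taking $\mathbb EY$ to be the midpoint of their range gives
$$\rho\le\frac{\|\mathbb ED_{10}(Y)\|_\infty}{\mathbb E\|D_{10}(Y)\|_\infty}\le\frac{\omega}{2\kappa}.$$
The minimax regret is thus $\widetilde\Theta(\min\{\sqrt{KT},K/\omega\})$.

**Several classes.** Let the rows of $\mathbf W$ be positive probability vectors. Assumption 1 holds with $\kappa$ equal to the smallest entry. The nonzero values of $D_{zz'}$ are column $z$ of $\mathbf W$ and the negative of column $z'$. Hence $\rho=0$ exactly when two columns are proportional. Polylogarithmic regret is possible if and only if no exchange rate between two classes is fixed exactly.

### 4.2 Forecasting with Uncertain Shortage Costs

Let $z,y\in[0,1]$ and $\mathbf r(z,y)=(1-(y-z)_+,\,1-(z-y)_+)$. The proof of Theorem 1 uses finiteness of the task only to obtain (1). With $v$ as above and $z>z'$,
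$$\langle -v,D_{zz'}(y)\rangle=\tfrac\omega2(z-z')\ge\tfrac\omega2\|D_{zz'}(y)\|_\infty.$$
PrefPair therefore has regret $O(K\log^2T/\omega)$. Its candidates are the maximum and minimum of two forecasts.

### 4.3 Accuracy on Separate Benchmarks

Suppose that the outcome consists of a label and a benchmark, and each objective counts correct answers on one benchmark. Exchanging labels $z$ and $z'$ within a benchmark negates $D_{zz'}$, so $\rho=0$ for every cone. In this case the preference says nothing about different kinds of errors, and under Assumption 1 the square-root rate remains.

## 5 Related Works

**Multi-objective bandits and selective ensemble.** Pareto regret was introduced by Drugan and Nowé (2013), and Xu and Klabjan (2023) related it to the regret of single objectives. Guan and Xu (2026) obtained $O(K\log T/g^\dagger)$, where $g^\dagger$ is the largest gap between the top two arms of an objective. Ararat and Tekin (2023) studied identification under ordering cones. Our preference model and regret criteria come from Ma et al. (2026). These regret algorithms deploy one arm at a time, so Theorem 2(c) applies to them.

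Classification under imprecise costs was studied by Provost and Fawcett (2001). It is also known that Boolean combinations can improve on the ROC hull of given classifiers (Barreno et al., 2007). We quantify what such improvements give a learner with limited evaluations.

**Fast rates and limited advice.** For general losses, observing $q$ experts per round gives regret $\widetilde\Theta(\sqrt{KT/q})$ (Seldin et al., 2014). Saad and Blanchard (2021, 2023) obtained fast rates with two experts per round for strongly convex or exp-concave losses. Theirs is the closest protocol to ours. Bousquet and Zhivotovskiy (2021) and Neu and Zhivotovskiy (2020) obtained fast classification rates by adding an abstention option that is cheaper than guessing. Bhaskara et al. (2023) allow the learner to probe arms before choosing one. Our learner has no curvature or abstention option, and it predicts before seeing any reward.

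Several of our tools are borrowed. Turning the disagreement of two nearly optimal predictors into a gain goes back to the star algorithm (Audibert, 2007). We also use successive elimination (Even-Dar et al., 2006), paired differences (Thune and Seldin, 2018), random weights in the spirit of the isolation lemma (Mulmuley et al., 1987), and the change-of-measure argument of Auer et al. (2002).

## 6 Conclusion

Partial preferences and two-model ensembles together reduce the worst-case regret from $\sqrt{KT}$ to $\widetilde O(K/\rho)$. Under agreement in hindsight this rate is optimal up to logarithms, and neither ingredient suffices alone. We have not determined the exact logarithmic factors, or the dependence on $|\mathcal Z|$ and $\kappa$. A characterization without Assumption 1, where our upper bound still holds, also remains open.

## References

- Ç. Ararat and C. Tekin. Vector optimization with stochastic bandit feedback. *AISTATS*, 2023.
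- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- M. Barreno, A. Cárdenas, and J. D. Tygar. Optimal ROC curve for a combination of classifiers. *NIPS*, 2007.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.
- M. Drugan and A. Nowé. Designing multi-objective multi-armed bandits algorithms: A study. *IJCNN*, 2013.
- E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
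- C. Guan and M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.
- L. Ma, Z.-Y. Zhang, M. Sugiyama, and Z.-H. Zhou. Selective ensemble based on preference-directed multi-objective bandits. arXiv:2606.21929, 2026.
- K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. *COLT*, 2020.
- F. Provost and T. Fawcett. Robust classification for imprecise environments. *Machine Learning*, 2001.
- E. M. Saad and G. Blanchard. Fast rates for prediction with limited expert advice. *NeurIPS*, 2021.
- E. M. Saad and G. Blanchard. Constant regret for sequence prediction with limited advice. *ALT*, 2023.
- Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.
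- T. Thune and Y. Seldin. Adaptation to easy data in prediction with limited advice. *NeurIPS*, 2018.
- M. Xu and D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. *ICML*, 2023.
- Z.-H. Zhou, J. Wu, and W. Tang. Ensembling neural networks: Many could be better than all. *Artificial Intelligence*, 2002.

# Appendix

## A Proof of Theorem 1 and Corollary 1

We first control the comparisons and the estimates. We then show that active models disagree little unless the algorithm commits, and finally count the rounds spent on each model.

### A.1 Auxiliary Lemmas

Write
$$u(\theta,g)=\langle w(\theta),\mu(g)\rangle,\qquad V(\theta)=\max_{a\in[K]}u(\theta,a),\qquad f_a(\theta)=V(\theta)-u(\theta,a).$$
Each $u(\cdot,g)$ is affine, so $f_a$ is convex. Some model $b$ has $\mu(b)-\mu(a)\ge\Delta_a\mathbf 1$, and $\frac12\le\|w(\theta)\|_1\le1$. Hence
$$\Delta_a/2\le f_a(\theta)\le1.\tag{4}$$

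Define the seminorm
$$|x|_*=\max_{j,\pm}\left|\left\langle\tfrac{\mathbf 1}{2M}+\tfrac12v_j^\pm,\,x\right\rangle\right|.$$
Every $w(\theta)$ is a convex combination of the $2J$ vectors in this maximum, and each of them has $\ell_1$ norm at most one. Thus $|\langle w(\theta),x\rangle|\le|x|_*\le\|x\|_\infty$.

The *disagreement* of two models is
$$m(a,b)=\mathbb E\|\mathbf s(Z_a,Y)-\mathbf s(Z_b,Y)\|_\infty\le1.$$
It satisfies the triangle inequality. Let $m_j(a,b)$ be the same expectation restricted to the event that $Z_a,Z_b$ form a pair of type $j$, so that $m=\sum_jm_j$. Let $A_\ell$ and $h_\ell$ be the active set and the anchor at the start of phase $\ell$.

**Lemma 1 (Paired Comparisons).** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which every comparison, say of $a$ with $h$ at precision $\varepsilon$, has the following properties.*

*(i) It lasts at most $24\Lambda m(h,a)/\varepsilon^2+8\Lambda/\varepsilon$ rounds.*

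*(ii) If it is completed, then $|(x_g-x_h)-(\mu(g)-\mu(h))|_*\le\varepsilon$ for all $g\in\{a\}\cup\mathcal G(h,a)$.*

*Proof.* Let $X_1,\dots,X_n\in[-1,1]$ be i.i.d. with $\mathbb EX_1^2\le m$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) implies that, with probability at least $1-2e^{-\Lambda}$,
$$\Bigl|\sum_{i=1}^n(X_i-\mathbb EX_i)\Bigr|\le\sqrt{2nm\Lambda}+\Lambda.\tag{5}$$

Regard the examples as an infinite i.i.d. sequence. Condition on $\xi$ and on the history before a round $t\le T$ in which a comparison starts. This fixes $h$, $a$ and $m=m(h,a)$. For each $n\le T$, apply (5) on the next $n$ examples to the following variables:

- $\|\mathbf s(Z_a,Y)-\mathbf s(Z_h,Y)\|_\infty$;
- each of the $2J$ functionals defining $|\cdot|_*$, evaluated at $\mathbf s(Z_g,Y)-\mathbf s(Z_h,Y)$, for each $g\in\{a\}\cup\mathcal G(h,a)$.

Since $Z_g\in\{Z_h,Z_a\}$, all these variables are bounded in absolute value by the first. Their second moments are therefore at most $m$. There are at most $1+2J(4J+1)\le11J^2$ variables. A union bound over them, $t$ and $n$ gives failure probability at most $22J^2T^2e^{-\Lambda}=1/T$. Let $\mathcal E$ be the event that no failure occurs.

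On $\mathcal E$, the inequality $\sqrt{2nm\Lambda}\le nm/2+\Lambda$ yields
$$nm\le2Q_n+4\Lambda,\qquad Q_n\le\tfrac32nm+2\Lambda.$$
By the first bound, the right side of (5) is at most $4\sqrt{(Q_n+\Lambda)\Lambda}$. With (2), this proves (ii).

By the second bound, failure of (2) at $n$ implies $n^2\varepsilon^2<24nm\Lambda+48\Lambda^2$. Then $n<24m\Lambda/\varepsilon^2+7\Lambda/\varepsilon$. Since $\Lambda/\varepsilon\ge1$, this proves (i). ∎

**Lemma 2 (Estimates and Elimination).** *On $\mathcal E$, the following hold.*

*(i) At step 3 of phase $\ell$, every candidate $g$ and every $b\in[K]$ satisfy*
$$|(x_g-x_b)-(\mu(g)-\mu(b))|_*\le3r_b.$$

*(ii) Every $a\in A_\ell$ has $f_a(\xi)\le32\varepsilon_\ell$.*

*(iii) At step 3 of phase $\ell$, every $b\in[K]$ has $6r_b\le\frac12f_b(\xi)+6\varepsilon_\ell$.*

*(iv) Any ensemble or model to which the algorithm commits has gap zero.*

*Proof.* Let $o_\ell=x_{h_\ell}-\mu(h_\ell)$, which does not change during phase $\ell$. By Lemma 1, after step 1 every candidate or active model $g$ has $|x_g-\mu(g)-o_\ell|_*\le\varepsilon_\ell$. In particular, $|o_{\ell+1}-o_\ell|_*\le\varepsilon_\ell$. If $b$ was last active in phase $\ell'\le\ell$, the error in (i) is at most
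$$\varepsilon_{\ell'}+\sum_{i=\ell'}^{\ell-1}\varepsilon_i+\varepsilon_\ell\le3\varepsilon_{\ell'}=3r_b.$$

Differences between active models are estimated within $2\varepsilon_\ell$. Hence step 4 never removes a maximizer of $u(\xi,\cdot)$, and each survivor has $f_a(\xi)\le16\varepsilon_\ell=32\varepsilon_{\ell+1}$. Together with (4) for the first phase, this proves (ii).

A removed model has $f_b(\xi)>12r_b$, and an active one has $r_b=\varepsilon_\ell$. This proves (iii).

If (3) holds, then (i) gives $u(\theta,g)>V(\theta)$. If a single model remains, it attains $V(\xi)$. The weights are positive, so in either case no base model is strictly better in every direction. This proves (iv). ∎

**Lemma 3 (Gain from Combining).** *For any distinct models $h,b$ and any type $j$, there are $g^+,g^-\in\mathcal G(h,b)$ such that*
$$\mu(g^+)+\mu(g^-)=\mu(h)+\mu(b),\qquad\langle v_j,\mu(g^+)-\mu(g^-)\rangle\ge\rho\,m_j(h,b).$$

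*Proof.* On every example, the predictions of $(g_{j,h}^+,g_{j,b}^-)$ are a permutation of $(Z_h,Z_b)$. The same holds for $(g_{j,b}^+,g_{j,h}^-)$. Both pairs therefore satisfy the identity.

For $i\in\{h,b\}$, the ensembles $g_{j,i}^+$ and $g_{j,i}^-$ differ only on pairs of type $j$. By (1),
$$\langle v_j,\mu(g_{j,i}^+)-\mu(g_{j,i}^-)\rangle\ge\rho\,m_j(h,b).$$
Adding these two inequalities and regrouping shows that one of the two pairs also satisfies the claimed inequality. ∎

**Lemma 4 (Small Disagreement before Commitment).** *Suppose that $\mathcal E$ holds, $\rho>0$, and phase $\ell$ passes step 3 without committing. Let $a$, $j$ and $\tau>0$ be such that both points $\xi\pm\tau\mathbf e_j$ lie in $[0,1]^J$ and satisfy $f_a\le16\varepsilon_\ell$. Then every $b\in A_\ell$ has*
$$m_j(h_\ell,b)\le\frac{368J\varepsilon_\ell}{\rho\,\tau}.$$

*Proof.* Write $\varepsilon=\varepsilon_\ell$ and $h=h_\ell$. We may assume $b\ne h$. Put $\xi^\pm=\xi\pm\tau\mathbf e_j$ and $\theta^\pm=(\xi+\xi^\pm)/2$, and take $g^\pm$ from Lemma 3.

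The test (3) fails for $g^+$ at $\theta^+$. By Lemma 2(i), some $b'\in[K]$ then has $u(\theta^+,g^+)\le u(\theta^+,b')+6r_{b'}$. Since $u$ is affine, Lemma 2(iii) gives
$$\begin{aligned}u(\theta^+,g^+)&\le\tfrac12u(\xi^+,b')+\tfrac12u(\xi,b')+\tfrac12f_{b'}(\xi)+6\varepsilon\\&\le\tfrac12V(\xi^+)+\tfrac12V(\xi)+6\varepsilon.\end{aligned}$$
This step covers discarded models as well: their deficit at $\xi$ absorbs the error of their old estimates. The same bound holds with minus signs. Moreover,
$$V(\xi^+)+V(\xi^-)\le2u(\xi,a)+32\varepsilon\le2V(\xi)+32\varepsilon.$$
Adding the bounds for the two signs yields
$$u(\theta^+,g^+)+u(\theta^-,g^-)\le2V(\xi)+28\varepsilon.\tag{6}$$

On the other hand, $w(\theta^\pm)=w(\xi)\pm\tau v_j/(4J)$. By Lemma 3 and Lemma 2(ii), the left side of (6) is at least
$$u(\xi,h)+u(\xi,b)+\frac{\tau\rho\,m_j(h,b)}{4J}\ \ge\ 2V(\xi)-64\varepsilon+\frac{\tau\rho\,m_j(h,b)}{4J}.$$
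Thus $\tau\rho\,m_j(h,b)/(4J)\le92\varepsilon$. ∎

### A.2 Main Proof

*Proof of Theorem 1.* Fix $a$ with $\Delta_a>0$. Let $N_a$ count the rounds in which $a$ is compared with an anchor and supplies the prediction. By Lemma 2(iv), on $\mathcal E$ both regrets arise only from such rounds. The complement of $\mathcal E$ contributes at most one to each expected regret. It therefore suffices to prove
$$\mathbb E[N_a\mathbb I_{\mathcal E}]\le n_a.\tag{7}$$

**Step 1: Bounding the number of phases.** By (4) and Lemma 2(ii), on $\mathcal E$ model $a$ is active only in phases with $2^\ell\le64/\Delta_a$. Lemma 1(i) with $m\le1$ gives $N_a\le c\Lambda/\Delta_a^2$. This is the first bound in $n_a$. For the second, assume $\rho>0$.

**Step 2: Bounding the disagreement.** For $\ell\ge1$, define the closed convex set
$$B_\ell=\{\theta\in[0,1]^J:f_a(\theta)\le16\varepsilon_\ell\}.$$
It is determined by the instance and does not depend on the run. For $\xi\in B_\ell$, let $\tau_j$ be the largest $\tau\ge0$ such that both $\xi\pm\tau\mathbf e_j$ belong to $B_\ell$.

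Suppose that $\mathcal E$ holds and $a$ is compared in phase $\ell+1$. Then $\xi\in B_\ell$ by Lemma 2(ii), phase $\ell$ did not commit, and both $a$ and $h_{\ell+1}$ belong to $A_\ell$. The triangle inequality through $h_\ell$, Lemma 4 and $m\le1$ give
$$m(h_{\ell+1},a)\le\sum_{j=1}^J\min\{1,\beta_\ell/\tau_j\},\qquad\beta_\ell=\frac{736J\varepsilon_\ell}{\rho}.\tag{8}$$
If some $\tau_j=0$, this holds trivially. The right side is a function of $\xi$ alone.

**Step 3: Averaging over the weight.** Condition on all coordinates of $\xi$ except the $j$th. The corresponding section of $B_\ell$ is an interval, and $\tau_j$ is the distance from $\xi_j$ to its nearer endpoint. Hence $\Pr(\xi\in B_\ell,\ \tau_j\le x)\le2x$. It follows that
$$\mathbb E\bigl[\mathbb I\{\xi\in B_\ell\}\min\{1,\beta_\ell/\tau_j\}\bigr]\le\int_0^1\min\{1,2\beta_\ell/y\}\,dy\le2\beta_\ell(1+\ell),$$
where the last inequality uses $2\beta_\ell\ge2^{-\ell}$.

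By (8) and Lemma 1(i), phase $\ell+1$ contributes to $\mathbb E[N_a\mathbb I_{\mathcal E}]$ at most
$$\frac{48J\Lambda\beta_\ell(1+\ell)}{\varepsilon_{\ell+1}^2}+\frac{8\Lambda}{\varepsilon_{\ell+1}}\le\frac{cJ^2\Lambda(1+\ell)2^\ell}{\rho}.$$
The first phase contributes at most $c\Lambda$. Summing over $2^{\ell+1}\le64/\Delta_a$ gives $cJ^2\Lambda\log(2/\Delta_a)/(\rho\Delta_a)$. This proves (7). ∎

*Proof of Corollary 1.* For any $\delta>0$, rounds with gap at most $\delta$ cost at most $\delta T$ in total. By (7),
$$\mathbb E[\mathcal R_T^{\rm gap}]\le1+\delta T+\sum_{a:\Delta_a>\delta}\Delta_an_a.$$
Take $\delta=\sqrt{K\Lambda/T}$ with the first bound in $n_a$. Take $\delta=1/T$ with the second, and use $\log(2T)\le\Lambda$. ∎

## B Proof of Theorem 2

We hide one informative model among models that guess. A pair of predictions that attains the slack ensures that combining guesses gains little.

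**Step 1: Constructing the instances.** Let $(z,z')$ attain the minimum in Definition 5, and write $D=D_{zz'}$. Some convex combination $\sum_y\alpha_yD(y)/\|D(y)\|_\infty$ has norm $\rho$. Let $\eta$ be the law on $\{y:D(y)\neq0\}$ proportional to $\alpha_y/\|D(y)\|_\infty$. The normalizing sum is at least one, so
$$\|\mathbb E_\eta D(Y)\|_\infty\le\rho.$$
By Assumption 1, on the support of $\eta$ there are signs $\sigma(y)\in\{\pm1\}$ with $\sigma(y)D(y)\in[\kappa,1]^M$. Under the hypotheses of (a), set
$$\gamma=\frac{\max\{2\rho,4\delta\}}{\kappa}\le\frac12,\qquad p=\frac{4\delta}{\gamma\kappa}\le1.$$

Define the reference instance $P_0$ as follows. Draw $Y\sim\eta$. Independently, with probability $1-p$, let all models predict $z$. Otherwise call the example *contested*, and let each model choose between $z$ and $z'$ by an independent fair coin. All models have the same mean score $\mu_0$.

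The instance $P_a$ differs only in that, on a contested example, model $a$ predicts $z$ with probability $(1+\gamma\sigma(Y))/2$.

**Step 2: Computing the gaps.** Under $P_a$,
$$\mu(a)-\mu_0=\frac{p\gamma}{2}\,\mathbb E_\eta[\sigma(Y)D(Y)]\in[2\delta,2\delta/\kappa]^M.$$
So the other $K-1$ models have the stated gaps.

Let $g$ be an ensemble that does not contain $a$. It predicts $z$ on uncontested examples. On contested examples it predicts $z$ with some probability $\pi$, independently of $Y$. Therefore
$$\|\mu(g)-\mu_0\|_\infty=p\,|\pi-\tfrac12|\,\|\mathbb E_\eta D(Y)\|_\infty\le\frac{p\rho}{2}\le\delta,$$
and so $\Delta(g)\ge\delta$.

**Step 3: Changing the measure.** Let
$$T_0=\min\left\{T,\ \left\lfloor\frac{K}{8qp\gamma^2}\right\rfloor\right\}.$$
The quantity inside the floor is at least two. Let $H_a$ count the rounds up to $T_0$ in which $a$ is evaluated. Since $\sum_aH_a\le qT_0$, some $a$ has $\mathbb E_0H_a\le qT_0/K\le T_0/4$.

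A round that does not evaluate $a$ has the same observation law under $P_0$ and $P_a$. For a round that does, the KL divergence is at most
$$-\frac p2\log(1-\gamma^2)\le p\gamma^2,$$
even if the learner is told whether the example is contested. By the chain rule, the divergence between the two histories up to $T_0$ is at most $p\gamma^2\,\mathbb E_0H_a\le1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. Hence $\mathbb E_aH_a\le T_0/2$.

By Step 2, under $P_a$ the expected number of rounds with gap at least $\delta$ is at least $T_0/2$. Since $p\gamma^2\le16\delta(\rho+\delta)/\kappa^2$, part (a) follows.

**Step 4: Proving (b).** Suppose first that $\rho\le\kappa/4$. Apply (a) with
$$\delta=\max\left\{\frac\rho2,\ \frac\kappa8\sqrt{\frac{K}{qT}}\right\}\le\frac\kappa8.$$
Then $\rho+\delta\le3\delta$, so the expected gap-weighted regret is at least
$$c\min\left\{\delta T,\ \frac{\kappa^2K}{q\delta}\right\}\ge c\min\left\{\kappa\sqrt{KT/q},\ \frac{\kappa^2K}{q\rho}\right\}.$$

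Suppose next that $\rho>\kappa/4$. Fix $y,z,z'$ with $D_{zz'}(y)\ge\kappa\mathbf 1$, and let $Y=y$ always. Run the learner for $T_1=\lfloor K/(2q)\rfloor$ rounds on the instance in which all models predict $z'$. Some model $a$ is never evaluated with probability at least $1/2$.

Now let that model predict $z$. The probability that it is never evaluated in these rounds is unchanged, and every ensemble without it has gap at least $\kappa$. The expected regret is at least
$$\frac{\kappa T_1}{2}\ge\frac{\kappa K}{8q}\ge\frac{\kappa^2K}{32q\rho}.$$

**Step 5: Proving (c).** Use the instances of Step 1 with $p=1$, $\delta=\frac\kappa8\sqrt{K/(qT)}$ and $\gamma=4\delta/\kappa\le\frac12$. Under $P_a$, a learner that does not evaluate $a$ and predicts with a member chosen in advance has mean score exactly $\mu_0$. Its gap is at least $2\delta$, whatever the value of $\rho$. Step 3 applies with $T_0=\lfloor T/2\rfloor$. The expected regret is therefore at least $\delta T_0\ge c\kappa\sqrt{KT/q}$. ∎
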